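\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Ideal formulations of forests via generalized subtour elimination constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ota recently characterized the families of forests that are the integer points of a polytope defined by generalized subtour elimination constraints (GSECs). We ask when the right-hand sides can be chosen so that this polytope, or the spanning tree and arborescence formulations built from it, has no fractional vertices. For any representable family on a complete graph in which every edge is feasible, we prove that the arborescence formulation can be made integral if and only if the family is a matroid. These matroids are exactly the Dilworth truncations of simple matroids on the vertex set. The same holds for the spanning tree formulation when the right-hand sides are nondecreasing. For robust capacity constraints with at least four vertices of zero demand, we prove that GSECs describe the convex hull of the feasible forests if and only if the family is the intersection of two matroids, and we list these families. As an application, we find all demand vectors for which the strongest GSEC formulation of the capacitated minimum spanning tree problem is integral.
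\end{abstract}

\noindent
\textit{Keywords:} generalized subtour elimination constraints, integral polytopes, matroid intersection, Dilworth truncation, network design

\section{Introduction}
\label{section:intro}

\emph{Generalized subtour elimination constraints} (GSECs) bound the number of edges that a solution may use inside each set of vertices. They underlie exact algorithms for capacitated vehicle routing~\cite{laporte}, for its robust and stochastic variants~\cite{gounaris,ghosal}, and for the capacitated minimum spanning tree (CMST) problem~\cite{hall,uchoa}. Extending the framework of Ghosal et al.~\cite{ghosal}, Ota~\cite{ota} determined which families of forests can be \emph{represented} by GSECs. Ota also identified the weakest and the strongest right-hand sides (RHSs) that represent a given family, and proposed a GSEC formulation for the robust CMST problem.

Representability concerns only the integer points of a polytope. In this paper we ask which representable families have an \emph{ideal} GSEC formulation, that is, one whose linear relaxation is integral. Sufficient conditions are classical: they follow from the matroid intersection theorem of Edmonds~\cite{edmonds70}, and from Frank's theorem~\cite{frank} on covering intersecting supermodular functions by directed cuts. For unit demands, Hall and Magnanti~\cite{hallmagnanti} described the convex hull of the spanning trees of capacity two, and Araque et al.~\cite{araque} found several classes of facets for general capacity. Both works need inequalities other than GSECs. To our knowledge, no characterization of the ideal case was known, even for the deterministic CMST problem with general demands.

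We work on complete graphs and consider three polytopes: the forest polytope of~\cite{ota}, its extension to spanning trees rooted at a depot, and the directed version of this extension. Our results are as follows.
\begin{itemize}
\item For every representable family that contains all single edges, the directed formulation can be made ideal if and only if the family is a matroid. This happens exactly when the strongest RHS is one plus the nullity function of a simple matroid on the vertices. For nondecreasing RHSs, the same condition characterizes the undirected formulation (Section~\ref{section:representable}).
\item When feasibility depends only on the vertex set of each component, as in~\cite{ghosal}, the ideal cases can be listed in terms of \emph{blocks} of minimal infeasible sets. If some vertex is compatible with each other vertex, the formulations with a depot are ideal exactly for at most one block. If at least four vertices lie in no minimal infeasible set, the forest polytope is integral exactly for at most two blocks, or equivalently, exactly when the family is the intersection of two matroids (Section~\ref{section:blocks}).
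\item For the robust CMST problem, these conditions can be checked with quadratically many feasibility tests. For the deterministic problem, they reduce to explicit inequalities on the sorted demands (Section~\ref{section:applications}).
\end{itemize}

\noindent
In each of these settings, the classical sufficient conditions thus account for every ideal formulation. Our contribution is their necessity. Examples~\ref{example:monotone} and~\ref{example:matching} show that the additional hypotheses cannot be dropped. \\

\noindent
\textbf{Notation:} Throughout, $G=(V,E)$ and $G_0=(V_0,E_0)$ are the complete graphs on $V$ and on $V_0=V\cup\{0\}$, where $0\notin V$ is the \emph{depot}. We write $S+v$ and $S-v$ for $S\cup\{v\}$ and $S\setminus\{v\}$, and we abbreviate small sets such as $\{a,b,c\}$ to $abc$. The set of edges inside a vertex set $S$ is $E(S)$, and $x(S)=\sum_{e\in E(S)}x_e$. A forest is an acyclic set $F\subseteq E$, its components are those of $(V,F)$, and $\one_F$ is its incidence vector. We identify a matroid with its family of independent sets.

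\section{Three formulations based on generalized subtour elimination constraints}
\label{section:setup}

Following~\cite{ota}, an \emph{RHS function} is a function $f:2^V\to\Z_+$ with $f(\emptyset)=0$ and $1\le f(S)\le|S|$ for all nonempty $S$. It defines the polytope
\[
\cP(f)=\{x\in\R^E_+ : x(S)\le|S|-f(S),~\forall S\subseteq V\}.
\]
We say that $f$ \emph{represents} the family $\cF$ of forests whose incidence vectors lie in $\cP(f)$. Such a family is called \emph{representable}, and its members are called \emph{feasible}.

The spanning trees of $G_0$ that become feasible forests when the depot is deleted are the integer points of
\[
\cT(f)=\{x\in\R^{E_0}_+ : x(V_0)=|V|,~~x(S+0)\le|S|~~\forall S\subseteq V,~~x|_E\in\cP(f)\}.
\]
This is the relaxation used for the CMST problem in~\cite{hall} and for its robust variant in~\cite{ota}. One may also orient the tree away from the depot, as in~\cite{uchoa}. Let $A$ be the set of arcs $(v,w)$ with $v\in V_0$ and $w\in V-v$, let $\delta^-(S)$ be the set of arcs entering $S$, and define
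\[
\cA(f)=\{y\in\R^A_+ : y(\delta^-(v))=1~~\forall v\in V,~~y(\delta^-(S))\ge f(S)~~\forall S\subseteq V\}.
\]
Let $\pi:\R^A\to\R^{E_0}$ be the map that adds up the weights of the orientations of each edge. The degree equations give $y(\delta^-(S))=|S|-\pi(y)(S)$, so the cut constraints of $\cA(f)$ say that $\pi(y)|_E\in\cP(f)$.

We use the following results of Edmonds~\cite{edmonds70} (see also~\cite{schrijver}).
\begin{fact}
\label{fact:edmonds}
\begin{enumerate}[(a), leftmargin=*]
\item The convex hull of the forests of a graph is defined by $x\ge0$ and $x(S)\le|S|-1$ for all nonempty vertex sets $S$.
\item Let $h$ be a nonnegative integer function on the nonempty subsets of a finite set. Suppose that $h\le1$ on singletons, and that $h(B\cup B')+h(B\cap B')\le h(B)+h(B')$ whenever $B\cap B'\ne\emptyset$. Then $\{x\ge0:\sum_{e\in B}x_e\le h(B),~\forall B\neq\emptyset\}$ is the independence polytope of a matroid.
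\item The intersection of the independence polytopes of two matroids is integral.
\end{enumerate}
\end{fact}

\begin{fact}
\label{fact:projection}
If $\cA(f)$ is integral, then so is $\cT(f)$. If $\cT(f)$ is integral, then so is $\cP(f)$.
\end{fact}
\begin{proof}
It suffices to show that $\pi(\cA(f))=\cT(f)$ and that $\cT(f)$ projects onto $\cP(f)$. The degree equations imply that $\pi(\cA(f))\subseteq\cT(f)$. By Fact~\ref{fact:edmonds}(a), a point of $\cT(f)$ is a convex combination of spanning trees, and orienting these away from the depot gives a preimage in $\cA(f)$. Similarly, a point of $\cP(f)$ is a convex combination of forests, and joining each of their components to the depot gives a preimage in $\cT(f)$.
\end{proof}

For a representable family $\cF$ and $S\subseteq V$, define
\[
r(S)=\max\{|F\cap E(S)|:F\in\cF\}\qquad\text{and}\qquad u(S)=|S|-r(S).
\]
The function $r$ is nondecreasing, and $u$ is the strongest RHS function of~\cite{ota}: every $f$ that represents $\cF$ satisfies
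\[
\conv\{\one_F:F\in\cF\}\subseteq\cP(u)\subseteq\cP(f).
\]
If one of $\cP(f)$, $\cT(f)$ and $\cA(f)$ is integral, then Fact~\ref{fact:projection} forces $\cP(f)=\cP(u)$, and hence $\cT(f)=\cT(u)$ and $\cA(f)=\cA(u)$. Therefore, \emph{$\cF$ has an ideal formulation of one of the three types if and only if the one given by $u$ is ideal}, and it suffices to study $\cP(u)$, $\cT(u)$ and $\cA(u)$.

\begin{example}
\label{example:intro}
Consider a CMST instance with capacity $2$ and vertices $t,a,b,z$ of demands $2,1,1,0$. Theorem~\ref{thm:two} will show that $\cP(u)$ is integral. However, $\cT(u)$ contains the point with $x_{0a}=x_{0b}=1$ and $x_{0t}=x_{zt}=x_{za}=x_{zb}=1/2$. A feasible spanning tree that contains $0a$ and $0b$ uses at most one of $zt$, $za$ and $zb$: the edge $zt$ together with either of the others exceeds the capacity, while $za$ and $zb$ close a cycle. Hence $\cT(u)$ is not integral.~\qed
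\end{example}

\section{Ideal formulations of representable families}
\label{section:representable}

Fix a representable family $\cF$, and set $\rho(S)=r(S)+1$ for nonempty $S$ and $\rho(\emptyset)=0$. We will show that integrality forces $\rho$ to be the rank function of a matroid on $V$. Since $\rho$ is nondecreasing and integer valued, Whitney's axioms~\cite{whitney} say that this is the case if and only if, for all $X\subseteq V$ and distinct $a,b\in V\setminus X$,
\begin{enumerate}[(R1), leftmargin=*]
\item $\rho(X+b)\le\rho(X)+1$; and
\item if $\rho(X+a)=\rho(X+b)=\rho(X)$, then $\rho(X+a+b)=\rho(X)$.
\end{enumerate}
(In (R1), $b$ ranges over all of $V\setminus X$.) Neither axiom can fail for $X=\emptyset$.

\subsection{RHS functions given by matroids}

\begin{definition}
For a loopless matroid $N$ on $V$ with rank function $\rho_N$, let $f_N$ be the RHS function with $f_N(S)=1+|S|-\rho_N(S)$ for all nonempty $S$.
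\end{definition}

The next lemma is classical. The matroid in its statement is the \emph{Dilworth truncation} of $N$~\cite{dilworth} (see~\cite{schrijver}), and the second assertion also follows from Frank's theorem~\cite{frank}.

\begin{lemma}
\label{lemma:sufficient}
For every loopless matroid $N$ on $V$, the polytope $\cP(f_N)$ is the independence polytope of a matroid on $E$, and $\cA(f_N)$ is integral.
\end{lemma}
\begin{proof}
For a nonempty set $B$ of edges, let $V(B)$ be the set of their endpoints and put $h(B)=\rho_N(V(B))-1$. Since $V(B\cup B')=V(B)\cup V(B')$ and $V(B\cap B')\subseteq V(B)\cap V(B')$, Fact~\ref{fact:edmonds}(b) applies to $h$, and the resulting polytope is $\cP(f_N)$. The same function defines a matroid on the arcs with both ends in $V$. Regarding the depot arcs as slack variables, $\cA(f_N)$ is the intersection of the polytope of this matroid with the partition matroid polytope that bounds each in-degree by one. Now apply Fact~\ref{fact:edmonds}(c).
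\end{proof}

\subsection{Two fractional points}

We next turn a minimal failure of (R1) or (R2) into a fractional point. The construction starts from an average of stars, which is tight on one set and has slack on its proper subsets.

\begin{definition}
A nonempty set $X\subseteq V$ is \emph{starred} if every $w\in X$ is the center of a feasible star $F_w\subseteq E(X)$ with $r(X)$ edges.
\end{definition}

\begin{lemma}
\label{lemma:starred}
If $X\ne\emptyset$ and the restriction of $\rho$ to the subsets of $X$ is a matroid rank function, then $X$ is starred.
\end{lemma}
\begin{proof}
The matroid has no loops, so each $w\in X$ belongs to a basis $I$. The star $F_w$ that joins $w$ to $I-w$ has $r(X)$ edges. It has no edges inside $S$ if $w\notin S$, and otherwise it has $|S\cap I|-1=r(S\cap I)\le r(S)$ such edges. Hence $F_w$ is feasible.
\end{proof}

For a starred set $X$, let $\bar x=\frac1{|X|}\sum_{w\in X}\one_{F_w}$ and $\varepsilon=\frac1{2|X|}$. Then $\bar x(X)=r(X)$, and $\bar x(S)\le r(S\cap X)$ for all $S$. Since a star has no edges inside a set that misses its center, we also have
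\begin{equation}
\label{eq:slack}
\bar x(S)\le(1-2\varepsilon)\,r(S\cap X)\qquad\text{whenever } X\not\subseteq S.
\end{equation}

\begin{lemma}
\label{lemma:undirected}
Let $X$ be starred, and let $a,b\notin X$ be distinct vertices with
\[
r(X+a)=r(X+b)=r(X)<r(X+a+b).
\]
If the edges $za$ and $zb$ are feasible for some $z\in X$, then $\cT(u)$ is not integral.
\end{lemma}
\begin{proof}
Let $k=r(X)$, and note that $k=r(X+a)\ge1$. Define
\[
x=(1-\varepsilon/k)\,\bar x+\varepsilon\,\one_{\{za,zb\}}.
\]
We first verify that $x(S)\le r(S)$ for all $S\subseteq V$. This is clear if $E(S)$ contains neither $za$ nor $zb$, so assume that it contains one of them. Then $r(S)\ge1$.

\noindent
\textbf{Case $X\not\subseteq S$:} By~\eqref{eq:slack}, $x(S)\le(1-2\varepsilon)r(S)+2\varepsilon\le r(S)$.

\noindent
\textbf{Case $X\subseteq S$:} If $S$ contains exactly one of $a$ and $b$, then $x(S)=k\le r(S)$. If it contains both, then $x(S)=k+\varepsilon<k+1\le r(S)$.

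Thus $x\in\cP(u)$. Moreover, $x$ is dominated by the average of the $2|X|$ forests $F_w+za$ and $F_w+zb$, so it is a convex combination of subforests of these. In each subforest, $a$ and $b$ lie in different components. We can therefore add depot edges to extend it to a spanning tree of $G_0$ that contains $0a$ and $0b$. This gives a point $\hat x\in\cT(u)$ with $\hat x|_E=x$ and $\hat x_{0a}=\hat x_{0b}=1$.

Suppose that $\hat x$ is a convex combination, with positive coefficients, of spanning trees $T$ that lie in $\cT(u)$. Each $T$ is contained in the support of $\hat x$ and includes $0a$ and $0b$. The GSECs of $X+a$ and $X+b$ are tight at $\hat x$, so $T$ has exactly $k$ edges inside each of these sets. It follows that $za\in T$ if and only if $zb\in T$. Since $x_{za}>0$, some $T$ contains the cycle $(0,a,z,b)$, a contradiction.
\end{proof}

\begin{lemma}
\label{lemma:directed}
Suppose that every edge is feasible. Let $X$ be starred with $|X|\ge2$, and let $a,b\notin X$ be distinct vertices with $r(X+a)=r(X)$ and $r(X+a+b)\ge r(X)+2$. If $r(S+b)=r(S)+1$ for all nonempty $S\subseteq X$, then $\cA(u)$ is not integral.
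\end{lemma}
\begin{proof}
Let $k=r(X)\ge1$, choose distinct $z,v\in X$, and define
\[
x=(1-\varepsilon/k)\,\bar x+\varepsilon\,\one_{\{za,zb\}}+\one_{\{vb\}}.
\]
To see that $x\in\cP(u)$, fix $S\subseteq V$ and let $S'=S\cap X$. Put $\beta=1$ if $v,b\in S$, and $\beta=0$ otherwise, so that $r(S')+\beta\le r(S)$. If $E(S)$ contains neither $za$ nor $zb$, then $x(S)\le r(S')+\beta$. Assume now that it contains one of them.

\noindent
\textbf{Case $S'=\{z\}$:} Here $x(S)\le2\varepsilon\le1\le r(S)$.

\noindent
\textbf{Case $2\le|S'|<|X|$:} We have $r(S')\ge1$, so~\eqref{eq:slack} gives $x(S)\le(r(S')-2\varepsilon)+2\varepsilon+\beta\le r(S)$.

\noindent
\textbf{Case $S'=X$:} The value $x(S)$ equals $k$, $k+1$ or $k+1+\varepsilon$ according to whether $S$ contains only $a$, only $b$, or both. In these three cases $r(S)$ is at least $k$, $k+1$ and $k+2$.

Now orient every star away from its center, and orient the three other edges as $(a,z)$, $(b,z)$ and $(v,b)$. Each vertex of $X$ is the center of one star, so it receives weight at most $1-2\varepsilon$ from the stars. Hence every vertex receives total weight at most one. Adding depot arcs to raise each total to one gives $y\in\cA(u)$.

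Suppose that $y$ is a convex combination, with positive coefficients, of integer points of $\cA(u)$. Each of them lies in the support of $y$ and uses $(v,b)$. By tightness, it has $k$ arcs inside $X+a$ and $k+1$ arcs inside $X+b$. Thus it uses $(a,z)$ if and only if it uses $(b,z)$. Since one of them uses $(a,z)$, this contradicts the degree equation at $z$.
\end{proof}

\subsection{The main characterization}

For the undirected formulation we need one more observation. An RHS function $f$ is \emph{nondecreasing} if $f(S)\le f(S')$ whenever $S\subseteq S'$, as is the case for capacity constraints with nonnegative demands.

\begin{lemma}
\label{lemma:monotone}
If $\cF$ is represented by a nondecreasing RHS function $f$, then $\rho$ satisfies \textup{(R1)}.
\end{lemma}
\begin{proof}
A forest is feasible if and only if every set $S$ meets at least $f(S)$ of its components. This condition clearly implies the GSECs, and it follows from the GSEC for the union of the components that meet $S$. So feasibility depends only on the partition of $V$ into components. Take a feasible forest in $E(X+b)$ with $r(X+b)$ edges, and replace the component of $b$ by a tree on the same vertices in which $b$ has degree at most one. Deleting $b$ shows that $r(X)\ge r(X+b)-1$.
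\end{proof}

\begin{theorem}
\label{thm:main}
Let $\cF$ be a representable family of forests in which every edge is feasible. The following are equivalent:
\begin{enumerate}[(a), leftmargin=*]
\item $\cA(u)$ is integral;
\item $\cF$ is a matroid;
\item $u=f_N$ for a simple matroid $N$ on $V$.
\end{enumerate}
If $\cF$ is represented by a nondecreasing RHS function, they are also equivalent to:
\begin{enumerate}[(d), leftmargin=*]
\item[\textup{(d)}] $\cT(u)$ is integral.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lemma:sufficient} and Fact~\ref{fact:projection}, (c) implies (a), (b) and (d). Since $\rho$ equals one on singletons and two on pairs, (c) is equivalent to (R1) and (R2).

Assume (b). We claim that two adjacent edges $vw$ and $vw'$ span $ww'$. If they are independent, this holds because the triangle is dependent. Otherwise they violate a GSEC, so $r(S)=1$ for a set $S$ containing $v$, $w$ and $w'$, and $ww'$ is parallel to $vw$. By the claim, $E(S)\cup E(S')$ spans $E(S\cup S')$ whenever $S\cap S'\ne\emptyset$, and so
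\[
r(S\cup S')+r(S\cap S')\le r(S)+r(S').
\]
Taking $S=X$ and $S'=\{v,b\}$ with $v\in X$ gives (R1). Taking $S=X+a$ and $S'=X+b$ gives (R2). Hence (b) implies (c).

Now suppose that (c) fails. Let $Y$ be a minimal set such that the restriction of $\rho$ to the subsets of $Y$ is not a matroid rank function. By Lemma~\ref{lemma:starred}, every nonempty proper subset of $Y$ is starred. By minimality, one of the following cases occurs.

\noindent
\textbf{Case (R2) fails with $Y=X+a+b$:} Lemma~\ref{lemma:undirected} applies with any $z\in X$. So $\cT(u)$ is not integral, and neither is $\cA(u)$.

\noindent
\textbf{Case $Y=Z+b$ with $Z\neq\emptyset$ and $r(Y)\ge r(Z)+2$:} A feasible forest in $E(Y)$ with $r(Y)\ge2$ edges has a leaf $a\ne b$. Let $X=Z-a$, which is nonempty because $|Y|\ge3$. Deleting the leaf, and using (R1) on the proper subset $X+b$ of $Y$, we get
\[
r(Z)+1\le r(Y)-1\le r(X+b)\le r(X)+1\le r(Z)+1.
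\]
Equality holds throughout, so $r(X+a)=r(X)$ and $r(Y)=r(X)+2$. Since $r(X)=r(Z)\ge1$, we have $|X|\ge2$. Finally, $r(X+b)=r(X)+1$ means that $b$ is a coloop of the matroid on $X+b$, so $r(S+b)=r(S)+1$ for all nonempty $S\subseteq X$. By Lemma~\ref{lemma:directed}, $\cA(u)$ is not integral.

This shows that (a) implies (c). For a nondecreasing RHS function, Lemma~\ref{lemma:monotone} excludes the second case, so (d) implies (c) as well.
\end{proof}

Frank's theorem~\cite{frank} implies that $\cA(u)$ is integral whenever $u$ is supermodular on intersecting pairs of sets. Every $f_N$ has this property, so Theorem~\ref{thm:main} is a converse of Frank's theorem for GSEC formulations.

\begin{example}
\label{example:monotone}
Let $|V|\ge4$ and let $B\subseteq V$ be a triple. Set $f(B)=2$, and $f(S)=1$ for all other nonempty $S$. Then $\cT(f)$ is integral by Fact~\ref{fact:edmonds}(c), as it is a face of the intersection of a graphic and a partition matroid polytope. However, $u(B)=2$ and $u(B+v)=1$ for $v\notin B$, whereas every $f_N$ is nondecreasing. So $\cA(f)$ is not integral, and item (d) of Theorem~\ref{thm:main} needs its extra hypothesis.~\qed
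\end{example}

\section{Vertex-consistent families and the case without a depot}
\label{section:blocks}

We now specialize to the setting of Ghosal et al.~\cite{ghosal}, called \emph{vertex-consistent} in~\cite{ota}, and we no longer require every edge to be feasible. We are given a family of \emph{good} subsets of $V$ that contains the singletons and is closed under taking subsets. The other sets are \emph{bad}, and the minimal bad sets are called \emph{covers}. The covers form a clutter (an antichain) $\cC$ of sets of size at least two, and every such clutter can occur. A forest belongs to $\cF$ if the vertex set of each of its components is good.

Let $\chi(S)$ be the least number of good sets that partition $S$. A feasible forest induces at least $\chi(S)$ components on $S$, and some feasible forest induces exactly that many. An infeasible forest has a component $S$ with $\chi(S)\ge2$. Hence $\chi$ represents $\cF$, and $u=\chi$.

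\begin{definition}
A \emph{block} is a clutter that consists either of a single set, or of all the pairs in a set $K$ with $|K|\ge2$.
\end{definition}

A block is the set of circuits of a loopless matroid $N$. If $\cC$ is this block, then $\chi=f_N$. Indeed, on nonempty sets $S$, both functions equal $1$ or $2$ according to whether $S$ is good or bad in the first case, and both equal $\max\{1,|S\cap K|\}$ in the second. If $\cC$ is empty, then $\chi=f_N$ for the free matroid $N$.

\subsection{One block}

\begin{theorem}
\label{thm:one}
Suppose that some vertex $z$ forms a good pair with every other vertex. Then $\cT(\chi)$ is integral if and only if $\cA(\chi)$ is integral, if and only if $\cC$ is empty or a block.
\end{theorem}
\begin{proof}
By Lemma~\ref{lemma:sufficient} and Fact~\ref{fact:projection}, it suffices to assume that $\cT(\chi)$ is integral and to show that $\cC$ is empty or a block. We use the following property.
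\begin{itemize}
\item[$(\ast)$] Let $X$ be good, and let $a\ne b$ be such that $X+a$ and $X+b$ are bad. If some vertex of $X$ forms good pairs with both $a$ and $b$, then $ab$ is bad.
\end{itemize}
Indeed, $X$ is starred and $r(X+a)=r(X+b)=r(X)=|X|-1$. If $ab$ were good, then $r(X+a+b)\ge|X|$, contradicting Lemma~\ref{lemma:undirected}.

\noindent
\textbf{Case all pairs are good:} By $(\ast)$, every maximal good set misses at most one vertex. So either $V$ is good, or $\{v:V-v\text{ is good}\}$ is the only cover.

\noindent
\textbf{Case some pair is bad:} Let $K$ be a maximal set with $|K|\ge2$ all of whose pairs are bad. Take $a\in K$, and let $X$ be a maximal good set containing $z$ and $a$. Then $X$ is disjoint from $K-a$. Suppose that $X$ also misses some $b\notin K$. By $(\ast)$, $b$ forms a bad pair with every vertex of $K-a$, so $ab$ is good by the maximality of $K$. This contradicts $(\ast)$ for the good set $\{z,t\}$, where $t\in K-a$. Hence $(V\setminus K)+a$ is good for every $a\in K$, and the covers are exactly the pairs in $K$.
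\end{proof}

\subsection{Unavoidable minors}

Without the depot, a second block becomes available, since $\cP(\chi)$ may be the intersection of two matroid polytopes. To show that a third block is impossible, we reduce to a short list of clutters.

\begin{definition}
Let $V_1,\dots,V_p$ be disjoint nonempty good sets. The corresponding \emph{minor} of $\cC$ is the clutter on $\{1,\dots,p\}$ for which a set $J$ is bad if and only if $\bigcup_{j\in J}V_j$ is bad.
\end{definition}

A minor of a minor is again a minor. Restricting $\cC$ to a set of vertices gives a minor, and so does \emph{merging} the two vertices of a good pair. After a merge, the covers are the minimal sets among the images of the old covers. A \emph{triangle} is a triple all of whose pairs are bad, and a clutter is \emph{crowded} if it has at least three covers and no triangle.

\begin{lemma}
\label{lemma:crowded}
If $\cC$ is not a union of at most two blocks, then some restriction of $\cC$ is crowded.
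\end{lemma}
\begin{proof}
Suppose that no restriction is crowded, and let $H$ be the graph formed by the bad pairs. Write $P_j$ and $C_j$ for the path and the cycle on $j$ vertices. Then $H$ has no induced $P_4$, $C_4$, $K_{1,3}$, $P_3+K_2$ or $3K_2$, where the last two are disjoint unions.

A connected graph without an induced $P_4$ or $C_4$ has a vertex adjacent to all others~\cite{wolk}. If a component of $H$ is not a clique, then deleting all such vertices therefore leaves a disconnected graph. As $K_{1,3}$ is excluded, what is left consists of two cliques. So every component of $H$ is either a clique, or has two maximal cliques and an induced $P_3$. As $P_3+K_2$ and $3K_2$ are excluded, the number $h$ of maximal cliques of $H$ with at least two vertices is at most two. Denote these cliques by $K_i$, $i\le h$.

By hypothesis, there are at least $3-h$ covers of size at least three. Let $Y$ be the union of $3-h$ of them. Each of these covers has at most one vertex in each $K_i$. We enlarge $Y$ so that the sets $Y\cap K_i$ are distinct pairs. The restriction to $Y$ then has at least three covers and no triangle, a contradiction.

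For $h\le1$ the enlargement is immediate. For $h=2$, first add a vertex of $K_i\setminus K_{3-i}$ for each $K_i$ that $Y$ misses, so that $Y\cap K_i=\{y_i\}$. If $y_1=y_2$ or $K_1\cap K_2=\emptyset$, add one more vertex from each of $K_1\setminus K_2$ and $K_2\setminus K_1$. Otherwise, add one vertex of $K_1\cap K_2$.
\end{proof}

\begin{lemma}
\label{lemma:minors}
Every crowded clutter has a crowded minor of one of the following types, whose vertices are the letters shown:
\begin{enumerate}[label=\textup{(O\arabic*)}, leftmargin=*]
\item a clutter in which $ta$, $tb$ and $tc$ are good and $tab$, $tac$ and $tbc$ are bad;
\item $\{ta,tb,tc,abc\}$;
\item $\{ta,tb,tc\}$;
\item $\{tab,tbc,tcd,tda\}$;
\item $\{ab,bc,cd\}$ or $\{ab,bc,cd,da\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a crowded minor with the fewest vertices. Let it have $p$ vertices and $m\ge3$ covers, indexed by $1,\dots,m$. Three covers on three vertices form a triangle, so $p\ge4$.

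Suppose that $p=4$. If every vertex lies in a bad pair, the bad pairs form $2K_2$, $P_4$, $C_4$ or $K_{1,3}$. In the first three graphs every triple contains an edge, so there are no further covers. Since $m\ge3$, we obtain (O2), (O3) or (O5). If some vertex $t$ lies in no bad pair, the clutter is $\{ab,ac,tbc\}$ or $\{ab,tac,tbc\}$, or it consists of at least three triples. After renaming, each of these is of type (O1).

Assume from now on that $p\ge5$. Let $\mu(v)$ be the set of indices of the covers that miss $v$. By minimality, $|\mu(v)|\le2$ for every $v$. In particular, no four vertices contain three covers. Merging a good pair $vw$ then creates no triangle: a new triangle with other vertices $a$ and $b$ would make $ab$, $vwa$ and $vwb$ bad, giving three distinct covers inside $vwab$. By minimality,
\begin{equation}
\label{eq:merge}
\text{merging any good pair leaves at most two covers.}
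\end{equation}

Call a set $W$ \emph{distinguishing} if the intersections of the covers with $W$ are pairwise incomparable. Equivalently, for all $i\ne j$, some $v\in W$ has $i\in\mu(v)$ and $j\notin\mu(v)$. The set of all vertices is distinguishing. Every cover meets a distinguishing set $W$, so two vertices outside $W$ would form a good pair, and merging them would leave all $m$ covers. By~\eqref{eq:merge},
\begin{equation}
\label{eq:distinguish}
\text{every distinguishing set has at least $p-1\ge4$ vertices.}
\end{equation}

\noindent
\textbf{Case $m=3$:} By~\eqref{eq:distinguish}, the values of $\mu$ include neither all three singletons nor all three pairs. Say $\{3\}$ is not a value. As the set of all vertices is distinguishing, $\{1,3\}$ and $\{2,3\}$ are values. Then $\{1,2\}$ is not, and so $\{1\}$ and $\{2\}$ are. Take $v$ and $w$ with $\mu(v)=\{1,3\}$ and $\mu(w)=\{2,3\}$. Every cover misses $v$ or $w$, so $vw$ is good. The merged vertex is missed only by the image of the third cover. All three singletons now occur, so the three images are incomparable, contradicting~\eqref{eq:merge}.

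\noindent
\textbf{Case $m\ge4$:} We claim that
\begin{equation}
\label{eq:distance}
|\mu(v)\mathbin{\triangle}\mu(w)|\ge m-2\qquad\text{for all }v\ne w.
\end{equation}
Otherwise, there are three covers each of which contains both or neither of $v$ and $w$. If $vw$ is good, their images remain distinct covers after merging, contradicting~\eqref{eq:merge}. If $vw$ is bad, it is the only cover containing both vertices, so two of the three covers contain neither. But then $\mu(v)=\mu(w)$ consists of these two, and the remaining $m-2\ge2$ covers contain both vertices, which is again a contradiction.

Inequality~\eqref{eq:distance} gives $m\le6$. If $m\ge5$, it also shows that the sets $\mu(v)$ are pairwise disjoint and that at most one has size less than two. Then $m\ge2(p-1)\ge8$, which is impossible. So $m=4$. If some $\mu(v)$ is a singleton, say $\{1\}$, then~\eqref{eq:distance} shows that the other sets $\mu(w)$ are pairwise incomparable subsets of $\{2,3,4\}$, and $p\le4$. Hence the sets $\mu(v)$ are distinct, and each is empty or a pair.

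The pairs form a simple graph on $\{1,2,3,4\}$. It has minimum degree at least two, because the set of all vertices is distinguishing, and so it contains a $4$-cycle. The four vertices $a,b,c,d$ that correspond to the edges of this cycle form a distinguishing set, which the covers meet in $ab$, $bc$, $cd$ and $da$. By~\eqref{eq:distinguish}, there is exactly one more vertex $t$. If $\mu(t)=\emptyset$, we have (O4). Otherwise $\mu(t)$ is a chord of the cycle, and up to symmetry the clutter is $\{tab,bc,tcd,da\}$. Merging $t$ into $a$ leaves the three covers $ab$, $bc$ and $da$, contradicting~\eqref{eq:merge}.
\end{proof}

\subsection{Two blocks}

A vertex is \emph{free} if it belongs to no cover. For capacity constraints, every vertex of zero demand is free. We show that integrality and matroid intersection both pass to minors, and that both fail for the clutters of Lemma~\ref{lemma:minors} once four free vertices are added.

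\begin{lemma}
\label{lemma:lift}
Let $\cF'$ and $\chi'$ be the family and the RHS function of a minor of $\cC$. If $\cP(\chi)$ is integral, then so is $\cP(\chi')$. If $\cF$ is the intersection of two matroids, then so is $\cF'$.
\end{lemma}
\begin{proof}
Let $V_1,\dots,V_p$ define the minor. Choose a spanning star on each $V_j$, identify $j$ with its center, and let $F_0\in\cF$ be the union of these stars. A set $F$ of edges between centers belongs to $\cF'$ if and only if $F\cup F_0\in\cF$. The second assertion follows by contracting $F_0$ in both matroids and restricting to the edges between centers.

Let $x'\in\cP(\chi')$ and put $x=x'+\one_{F_0}$. For $S\subseteq V$, let $J=\{j:S\cap V_j\ne\emptyset\}$ and $R=S\setminus\bigcup_jV_j$. Then
\[
x(S)\le\sum_{j\in J}(|S\cap V_j|-1)+x'(J)\le|S|-|R|-\chi'(J)\le|S|-\chi(S),
\]
so $x\in\cP(\chi)$. If $x$ is a convex combination of feasible forests, each of them consists of $F_0$ and edges between centers. Removing $F_0$ expresses $x'$ as a convex combination of members of $\cF'$.
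\end{proof}

\begin{proposition}
\label{prop:obstructions}
Let $\cC$ be a crowded clutter of one of the types \textup{(O1)--(O5)}, extended by four free vertices $z_1,\dots,z_4$. Then $\cP(\chi)$ is not integral, and $\cF$ is not the intersection of two matroids.
\end{proposition}
\begin{proof}
Except for type (O2), we have $\chi(V)=2$. For (O1), this holds because $abc$ is not a triangle. For the other types it is immediate.

Suppose first that $\cF$ is the intersection of two matroids, so that every minimal infeasible forest is a circuit of one of them. For (O2), two of the sets $\{z_1t,z_1v\}$ with $v\in\{a,b,c\}$ are circuits of the same matroid. Circuit elimination then makes two of the edges $z_1a,z_1b,z_1c$ dependent, although any two of them are feasible together. For the other types, partition the lettered vertices into two good sets. Let $F\in\cF$ join $z_1$ to the first set and $z_2$ to the second. Each cover is the set of leaves of a minimal infeasible subtree of $F+z_1z_2$, and there are at least three covers. But $F+z_1z_2$ contains at most one circuit of each matroid, a contradiction.

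For each type, we now give a graph $H$ such that $x=\frac12\one_H$ lies in $\cP(\chi)$ but is not a convex combination of feasible forests.

\noindent
\textbf{Case (O1):} Let $H=\{ta,tb,tc\}$. These edges are feasible and $r(tabc)=2$, so $x\in\cP(\chi)$. A feasible forest contains at most one of them, while $x$ gives them total weight $3/2$.

\noindent
\textbf{Case (O2):} Let $H=\{z_1t,z_1a,z_1b,z_1c\}$. These edges are feasible. A set $S$ that contains at least three of them includes a good triple, so $x(S)\le2\le r(S)$. Thus $x\in\cP(\chi)$. The inequality $2x_{z_1t}+x_{z_1a}+x_{z_1b}+x_{z_1c}\le2$ holds for all feasible forests, and $x$ violates it.

The remaining cases share one argument. Call a vertex set $B$ a \emph{seed} if $x(B)=|B|-2$ and the vertices outside $B$ can be listed so that each has at most two $H$-neighbors in $B$ or earlier in the list. Then $x(S)\le|S|-2$ for all $S\supseteq B$. If there is a seed of size two, then placing it at the front of its list also gives $x(S)\le|S|-1$ for all nonempty $S$, because the first vertex of $S$ has no earlier neighbor in $S$. Since $\chi\le2$, it follows that $x\in\cP(\chi)$ if there is a seed of size two and every cover contains a seed.

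In each case we will also have $x(V)=|V|-2$. Therefore, if $x$ is a convex combination of feasible forests with positive coefficients, each of these forests $F$ is contained in $H$ and has exactly two components.

\noindent
\textbf{Case (O3):} Let $H$ consist of the edges $tz_i$ and $z_4z_i$ for $i=1,2,3$, and of the cycle $(a,z_1,b,z_2,c,z_3)$. The list $z_1,z_2,z_4,z_3,a,c$ shows that $tb$ is a seed, and so are $ta$ and $tc$ by symmetry. The component of $F$ that misses $t$ contains $a$, $b$ and $c$. It thus contains a neighbor of each, and hence at least two of $z_1,z_2,z_3$. So $F$ has at most one of the edges $tz_1,tz_2,tz_3$, while $x$ gives them total weight $3/2$.

\noindent
\textbf{Case (O4):} Let $H$ consist of the edges $tz_i$ and $z_4z_i$ for $i=1,2,3$, and of the cycle $(t,a,z_1,b,z_2,c,z_3,d)$. The list $z_1,z_2,z_4,z_3,a,c,d$ shows that $tb$ is a seed, and so is $tc$ by symmetry. The list $z_1,z_3,z_4,z_2,b,c$ shows that $tad$ is a seed. Every cover contains one of these. The component of $F$ that misses $t$ contains both $a$ and $c$, or both $b$ and $d$. Neither pair has a common neighbor in $H-t$, so this component contains at least two of $z_1,z_2,z_3$. We conclude as in the previous case.

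\noindent
\textbf{Case (O5):} Let $H$ consist of the cycles $(a,z_1,b,z_2,c,z_3,d,z_4)$ and $(z_1,z_2,z_3,z_4)$. The list $z_1,z_2,z_4,z_3,c,d$ shows that $ab$ is a seed, and so are $bc$, $cd$ and $da$ by symmetry. One component of $F$ must contain $a$ and $c$, and the other must contain $b$ and $d$. But a path of $H$ from $a$ to $c$ that avoids $b$ and $d$ uses $z_1z_2$ or $z_3z_4$. It therefore contains both neighbors of $b$ or both neighbors of $d$, so no such $F$ exists.
\end{proof}

The point in case (O1) is the smallest instance of the multistar violations of Araque et al.~\cite{araque}, and case (O5) uses the familiar planar obstruction to two disjoint paths. Combining the preceding results gives the characterization for the forest polytope.

\begin{theorem}
\label{thm:two}
Suppose that at least four vertices are free. The following are equivalent:
\begin{enumerate}[(a), leftmargin=*]
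\item $\cP(\chi)$ is integral;
\item $\cF$ is the intersection of two matroids;
\item $\cC$ is a union of at most two blocks.
\end{enumerate}
Moreover, \textup{(c)} implies \textup{(a)} and \textup{(b)} for any number of free vertices.
\end{theorem}
\begin{proof}
Assume (c), and let $N_1$ and $N_2$ be the matroids whose circuits are the two blocks (use the free matroid for a missing block). The function $f_{N_i}$ represents the forests whose components contain no circuit of $N_i$, so $f=\max\{f_{N_1},f_{N_2}\}$ represents $\cF$. By Lemma~\ref{lemma:sufficient}, $\cP(f)=\cP(f_{N_1})\cap\cP(f_{N_2})$ is the intersection of two matroid polytopes. This proves (b). By Fact~\ref{fact:edmonds}(c), $\cP(f)$ is integral, so it equals $\cP(\chi)$, which proves (a).

Suppose that (c) fails, and let $z_1,\dots,z_4$ be free. By Lemmas~\ref{lemma:crowded} and~\ref{lemma:minors}, the clutter $\cC$ on the remaining vertices has a crowded minor of one of the types (O1)--(O5). Adding the singletons $\{z_i\}$ to the sets that define this minor gives a minor to which Proposition~\ref{prop:obstructions} applies. By Lemma~\ref{lemma:lift}, both (a) and (b) fail.
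\end{proof}

\begin{example}
\label{example:matching}
Let the good sets be the vertices and the edges of a $5$-cycle, together with the empty set. Then $\cF$ is the family of matchings of this cycle. The GSECs set all other edges to zero, and they imply the degree inequalities (through the closed neighborhoods) and the odd set inequalities. So $\cP(\chi)$ is the matching polytope~\cite{edmonds65}. The degree inequalities also imply the in-degree bounds, so $\cA(\chi)$ is, up to slack variables, the matching polytope of the cycle with doubled edges. Hence all three polytopes are integral; for $\cT(\chi)$, this is a special case of~\cite{hallmagnanti}. Yet $\cF$ is not a matroid, and its five covers do not form two blocks. Thus Theorem~\ref{thm:main} needs a hypothesis on the edges, Theorem~\ref{thm:one} needs the vertex $z$, and Theorem~\ref{thm:two} needs a hypothesis on the free vertices.~\qed
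\end{example}

\section{Problem applications}
\label{section:applications}

Let $n=|V|$, and let $Q>0$ be a capacity.

\subsection{Robust capacitated minimum spanning tree problem}

In the robust CMST problem of~\cite{ota}, we are given an uncertainty set $\mathcal U\subseteq[0,Q]^V$, and a set $S$ is good if $\sum_{v\in S}d_v\le Q$ for all $d\in\mathcal U$. Computing $\chi$ includes bin packing as a special case. Nevertheless, the conditions of Theorems~\ref{thm:one} and~\ref{thm:two} are easy to test.

\begin{corollary}
\label{corollary:test}
One can decide whether $\cC$ is a union of at most one block, or of at most two blocks, in polynomial time and with $O(n^2)$ tests of whether a given set is good.
\end{corollary}
\begin{proof}
Test all pairs. If the graph of bad pairs has more than two maximal cliques of size at least two, then it is not a union of two cliques, and we stop. Otherwise these cliques are our initial blocks. Every further cover has size at least three and needs a block of its own.

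Given at most two blocks, let $N_1$ and $N_2$ be their matroids, as in the proof of Theorem~\ref{thm:two}. Each has at most $n$ bases. A set contains no member of the blocks if and only if it lies in $B_1\cap B_2$ for some bases $B_i$ of $N_i$. Test these at most $n^2$ intersections. If all are good, we have found every cover. Otherwise, shrink a bad one to a new cover with at most $n$ tests, and add it as a block. We stop as soon as there are three blocks, so there are at most three rounds.
\end{proof}

For budgeted and factor model uncertainty sets, each test can be carried out efficiently~\cite{gounaris}.

\subsection{Deterministic capacitated minimum spanning tree problem}

Let $V=\{1,\dots,n\}$ have demands $Q\ge d_1\ge\dots\ge d_n\ge0$, and write $D=d_1+\dots+d_n$. If $n\ge2$ and $d_1+d_n>Q$, then vertex $1$ forms a bad pair with every other vertex. Every point of $\cT(\chi)$ or $\cA(\chi)$ then joins it to the depot and to nothing else, so deleting it does not affect integrality. The next result therefore decides every instance.

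\begin{corollary}
\label{corollary:cmst}
Suppose that $n\ge2$ and $d_1+d_n\le Q$. Then $\cT(\chi)$ is integral if and only if $\cA(\chi)$ is integral, if and only if one of the following holds:
\begin{enumerate}[(i), leftmargin=*]
\item $D\le Q$;
\item $D-d_k\le Q<d_1+\dots+d_k$ for some $k\ge2$;
\item $d_1+(d_{k+1}+\dots+d_n)\le Q<d_{k-1}+d_k$ for some $k\ge2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:one} applies with $z=n$. Condition (i) says that there is no cover, (ii) that $\{1,\dots,k\}$ is the only cover, and (iii) that the covers are the pairs in $\{1,\dots,k\}$. It remains to show that, if $\cC$ is a block, then the union $K$ of its covers consists of the vertices with the largest demands. Let $j\in K$ and $v\notin K$, and take a cover $C$ containing $j$. The set $C-j+v$ contains no cover, so it is good, and hence $d_v<d_j$.
\end{proof}

\section{Concluding remarks}

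We have determined when GSECs give an ideal formulation in three settings: the arborescence formulation of any representable family in which every edge is feasible, the spanning tree formulation of such a family with a nondecreasing RHS, and the forest polytope of a vertex-consistent family with four free vertices. In each setting, integrality holds only when matroid intersection explains it. In all other instances of these settings, no choice of RHS removes the need for further inequalities.

Two questions remain open. We do not know whether the number four in Theorem~\ref{thm:two} can be lowered. We also have no characterization of the integrality of $\cT(u)$ or $\cP(u)$ for arbitrary RHS functions, where Example~\ref{example:monotone} shows that new ideal families appear.

\end{document}
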